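\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=2.6cm]{geometry}
\usepackage{mathpazo}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mb}{\overline{m}}
\newcommand{\mh}{\widehat{m}}
\newcommand{\step}[1]{\medskip\noindent\textbf{#1}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}

\begin{document}
\title{On Parallelized Averaged Stochastic Gradient Algorithms\\ with data-dependent sample sizes}
\author{Claude}
\date{Autonomous unpublished manuscript}
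\maketitle

\begin{abstract}
Averaged stochastic gradient algorithms are easy to parallelize: each machine runs its own recursion, and the outputs are weighted by the local sample sizes. The theory treats these sizes as fixed, although they may well be decided while the algorithm is running. We let them depend arbitrarily on the data already processed. For locally strongly convex objectives in a Hilbert space and steps of order $k^{-\alpha}$, $2/3\le\alpha<1$, we show that the allocation can move the estimate to any point of an explicit ellipsoid, and no further. This gives the exact worst-case quadratic error and all the limit laws. In particular, $p$ machines sharing $n$ observations remain efficient if and only if $p^{2-\alpha}\log n=o(n^{1-\alpha})$. In a Gaussian model, no other way of combining the outputs does better, even by a constant factor. Finally, the effect disappears if each machine is given a short notice before it stops.
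\end{abstract}

\section{Introduction}

A simple way to handle a large sample is to share it between $p$ machines and to average their estimates once \cite{Zink}. The number of machines that can be used without loss of accuracy has been studied for empirical minimizers \cite{ZDW,RN} and for stochastic gradient methods \cite{ZDW,Jain}; see \cite{TJS} for a recent account in terms of the bias of the local estimates. Godichon-Baggioni and Saadane \cite{GS} allow the machines to hold different numbers $n_1,\dots,n_p$ of observations, which we call their \emph{loads}. In their Parallelized Averaged Stochastic Gradient (PASG) algorithm, each machine runs the averaged recursion of \cite{Ruppert,PJ} with steps $c_\gamma k^{-\alpha}$, and its output receives the weight $n_i/n$, where $n=\sum_i n_i$. The remainder terms in their bound are negligible, whatever the loads, as soon as
\begin{equation}\label{old}
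p=o\big(n^{1-\frac1{2\alpha}}\big)\qquad\text{and}\qquad p=o\big(n^{\frac{1-\alpha}{2-\alpha}}\big).
\end{equation}

\medskip\noindent
In these results the loads do not depend on the data. Yet a common reason for unequal loads is that a machine stops when some criterion is met, or that work is dispatched according to the progress of the runs. Does it matter how the loads came about? The weights $n_i/n$ suggest that it does not. If the machines computed sample means, the weighted average would be the mean of all the processed observations, and its law would be the same under any rule that does not look into the future. The selection bias of each local mean, which is well known in parallel simulation \cite{GH} and in bandit problems \cite{SRR}, would cancel exactly. To our knowledge, the question has not been considered for stochastic gradient algorithms. Guerre and Wang \cite{GW} study the bias caused by estimated weights, but with fixed sample sizes. Time-uniform bounds for a single run \cite{ALBJ,BR} hold at any stopping time, but applying them machine by machine cannot give an error below $\sqrt{p/n}$, so the whole gain of parallelization is lost.

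\medskip\noindent
In this paper, we show that the cancellation fails for PASG and we measure the failure exactly. An averaged run has not yet fully taken its most recent observations into account, and the rule that stops it has seen them. For $\alpha\ge2/3$, this lets the allocation shift the estimate anywhere in an ellipsoid of size $N^{\alpha/2-1}\sqrt{\log N}$, where $N=n/p$, while keeping all the loads equivalent to $N$. The two conditions in \eqref{old} thus have different meanings. For a generic objective, the first is the exact condition for efficiency with fixed loads. The second, which comes from a Cauchy--Schwarz inequality in \cite{GS}, is not needed for fixed loads; corrected by a logarithm, it is the exact condition for data-dependent loads. We also prove that the loss cannot be repaired when the outputs are combined, and that it can be avoided by fixing each load slightly in advance.

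\medskip\noindent
Section \ref{secdef} presents the algorithm and the allocations. The assumptions and the convergence results are in Section \ref{secconv}. Section \ref{secgauss} treats the estimation of a Gaussian mean and gives the lower bound for all aggregation rules. The proofs are gathered in Section \ref{secproof}.

\section{Framework and algorithms}\label{secdef}

\subsection{General framework and the parallelized algorithm}

Let $H$ be a separable Hilbert space and $X$ a random variable. We wish to estimate the minimizer $m$ of $G(h)=\E[g(X,h)]$, $h\in H$, where $\nabla G(h)=\E[\nabla_hg(X,h)]$. Machine $i\in\{1,\dots,p\}$ has access to a sequence $(X_{i,k})_{k\ge1}$, and all these variables are independent copies of $X$. Starting from a deterministic point $m_{i,1}=m_1$, it computes
\[
m_{i,k+1}=m_{i,k}-\gamma_k\nabla_hg(X_{i,k+1},m_{i,k}),\qquad \mb_{i,k}=\frac1k\sum_{j=1}^km_{i,j},
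\]
with $\gamma_k=c_\gamma k^{-\alpha}$, $c_\gamma>0$ and $\alpha\in(1/2,1)$. For loads with sum $n$, the PASG estimate of \cite{GS} is
\[
\mh_n=\frac1n\sum_{i=1}^pn_i\,\mb_{i,n_i}.
\]
Machines with $n_i=0$ are omitted from all such sums. The number $p$ may depend on $n$, and we always assume that $N:=n/p\to\infty$. We write $\|Y\|_q=(\E\|Y\|^q)^{1/q}$, and $Y_n=o_2(a_n)$ means $\|Y_n\|_2=o(a_n)$.

\subsection{Adaptive allocations}

Let $\omega$ be uniform on $[0,1]$ and independent of the data. At each time $t=1,\dots,n$, a machine $I_t$ is selected and reads its next observation, denoted by $X_{(t)}$. The allocation is \emph{adaptive} if $I_t$ is measurable with respect to
\[
\mathcal G_{t-1}=\sigma(\omega,X_{(1)},\dots,X_{(t-1)}).
\]
Let $n_i(t)$ be the number of observations read by machine $i$ up to time $t$, and $n_i=n_i(n)$. No observation is examined before being assigned, and none is discarded afterwards. Given $\mathcal G_{t-1}$, the unread observations are still independent copies of $X$. Hence $X_{(1)},\dots,X_{(n)}$ are i.i.d.\ under every adaptive allocation.

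\section{Convergence results}\label{secconv}

\subsection{Arbitrary adaptive allocations}

We work under the following assumptions, where $(m_k)$ denotes the iterates of one machine.
\begin{itemize}
\item[\textbf{(H1)}] There are a bounded self-adjoint operator $\Gamma\ge\lambda I$, with $\lambda>0$, and a constant $C$ such that $\|\nabla G(h)-\Gamma(h-m)\|\le C\|h-m\|^2$ for all $h\in H$.
\item[\textbf{(H2)}] For every $q\ge2$ there is $C_q$ such that, for all $h\in H$ and $k\ge1$,
\[
\|\nabla_hg(X,h)\|_q\le C_q(1+\|h-m\|),\qquad \|m_k-m\|_q\le C_q\sqrt{\gamma_k}.
\]
\item[\textbf{(H3)}] The covariance operator $\Sigma$ of $\nabla_hg(X,m)$ is not zero, and there are $s\in(0,1/2]$ and $C$ such that $\|\nabla_hg(X,h)-\nabla_hg(X,m)\|_2\le C\|h-m\|^s$ when $\|h-m\|\le1$.
\item[\textbf{(H4)}] There is a bounded bilinear map $T:H\times H\to H$ such that, as $u\to0$,
\[
\nabla G(m+u)=\Gamma u+T(u,u)+o(\|u\|^2).
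\]
\end{itemize}
Assumptions \textbf{(H1)} and \textbf{(H2)} hold in the locally strongly convex setting of \cite[Theorem 3.3]{GS}, the bound on the iterates being \cite[Theorem 4.3]{GB}. The other two are mild. For least squares and logistic regression with moments of all orders, the smoothness they require is immediate. For the geometric median, under the conditions of \cite[Section 3.1]{GB}, they follow from $\E\|X-m\|^{-2}<\infty$. Indeed, when $x$ is moved by $u$, the vector $x/\|x\|$ moves by at most $2r$, where $r=\|u\|/\|x\|$, and its second-order Taylor remainder is at most $C\min(r^2,r^3)$.

\medskip\noindent
Let us introduce the trace class operators and the compact ellipsoid
\[
S=\int_0^\infty e^{-t\Gamma}\Sigma e^{-t\Gamma}dt,\qquad V=\Gamma^{-1}\Sigma\Gamma^{-1},\qquad W=\Gamma^{-1}S\Gamma^{-1},\qquad \cE=\{W^{1/2}y:\|y\|\le1\}.
\]
We extend $T$ linearly and continuously to trace class operators by $T[u\otimes v]=T(u,v)$, and set
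\[
\beta=-\frac{c_\gamma}{1-\alpha}\Gamma^{-1}T[S],\qquad
b_n=\sqrt{\frac{2(1-\alpha)\log(1+N)}{c_\gamma N^{2-\alpha}}},\qquad
L_n=-\frac1n\sum_{t=1}^n\Gamma^{-1}\nabla_hg(X_{(t)},m).
\]
The variable $L_n$ is the leading error term of an efficient centralized estimate. Its law does not depend on the allocation, and $\sqrt nL_n$ converges in law to a centered Gaussian variable $\cN$ with covariance $V$. Finally, let $w=\lfloor N/\log N\rfloor$ and $K_0=\lfloor N\rfloor-w$. The first theorem describes what an adaptive allocation can do to the estimate.

\begin{theo}\label{main}
Suppose \textbf{(H1)} to \textbf{(H4)} hold.
\begin{enumerate}
\item For every sequence of adaptive allocations, there are $\cE$-valued random variables $z_n$ such that
\begin{equation}\label{exp}
\mh_n-m=L_n+b_nz_n+\frac{\sum_in_i^{1-\alpha}}{n}\,\beta+o_2\big(n^{-1/2}+b_n+N^{-\alpha}\big).
\end{equation}
If $\alpha\ge2/3$, this reduces to
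\begin{equation}\label{exp2}
\mh_n-m=L_n+b_nz_n+o_2\big(n^{-1/2}+b_n\big).
\end{equation}
\item Conversely, let $\alpha\ge2/3$, and let $z_n$ be any $\cE$-valued measurable function of $\omega$ and of the first $K_0$ observations of each machine. Then there are adaptive allocations with $\max_i|n_i-N|\le w+1$ for which \eqref{exp2} holds with this $z_n$.
\end{enumerate}
\end{theo}

We deduce the worst-case error and the limit laws.

\begin{theo}\label{risk}
Suppose \textbf{(H1)} to \textbf{(H4)} hold and $\alpha\ge2/3$. Then, the supremum being over adaptive allocations,
\[
\sup\E\big[\|\mh_n-m\|^2\big]\sim\E\Big[\max_{z\in\cE}\big\|n^{-1/2}\cN+b_nz\big\|^2\Big].
\]
If moreover $\sqrt n\,b_n\to\rho<\infty$, the possible limit laws of $\sqrt n(\mh_n-m)$ are exactly the laws of $\cN+\rho Z$, where $Z$ takes its values in $\cE$ and depends on $\cN$ in an arbitrary way.
\end{theo}

\noindent\textbf{Remark:}
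\begin{itemize}
\item The worst-case error is equivalent to $\tr(V)/n$ if $\sqrt nb_n\to0$, and to $b_n^2\|W\|_{op}$ if $\sqrt nb_n\to\infty$. In the second case, adding machines with the same average load brings no gain.
\item If $\langle u,Vu\rangle>0$, the worst limiting coverage of the interval $\langle u,\mh_n\rangle\pm x/\sqrt n$ is
$\PP(|\langle u,\cN\rangle|\le x-\rho\langle u,Wu\rangle^{1/2})$. It is zero for large finite $\rho$.
\item The ellipsoid comes from the compact law of the iterated logarithm for the \emph{non-averaged} iterates, known in finite dimension from \cite{Pel,MP}. We need versions in quadratic mean and over short time windows, which we prove below. The term in $\beta$ is the usual nonlinear bias; see \cite{DDB} for constant steps.
\end{itemize}

The allocations in Theorem \ref{main} use the law of $X$. The next result shows that ordinary early stopping, which does not, has the same effect up to the logarithm. We call \emph{relay allocation} the following scheme. In a first phase, every machine reads $K_0$ observations. Then, for $i=1,\dots,p$ in turn, machine $i$ receives the deadline
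\[
K_i=\lfloor iN\rfloor-(n_1+\dots+n_{i-1})
\]
and stops at some $n_i\in[K_i-w,K_i]$, with $n_p=K_p$. Passing on the unused budget in this way makes the total exactly $n$. Each $K_i$ belongs to $\mathcal K=\{\lfloor N\rfloor,\dots,\lfloor N\rfloor+w+1\}$.

\begin{prop}\label{early}
Suppose \textbf{(H1)} to \textbf{(H4)} hold, $\alpha>2/3$, $p\to\infty$, and let $v\in H$ satisfy $\langle v,Sv\rangle>0$. In a relay allocation, let each machine $i<p$ stop at the first $k\in[K_i-w,K_i]$ such that $\langle v,\mb_{i,k}\rangle\ge\langle v,\mb_{i,k-1}\rangle$, and at $K_i$ if there is none. Then
\[
\liminf_{n\to\infty}N^{1-\alpha/2}\big\langle\Gamma v,m-\E[\mh_n]\big\rangle\ge\sqrt{\frac{\langle v,Sv\rangle}{2\pi c_\gamma}}.
\]
\end{prop}

\subsection{Allocations with notice}

Let $\ell(k)=k^\alpha\log^2(1+k)$. We say that an adaptive allocation \emph{gives notice} if, for each $i$, there is a $(\mathcal G_t)$-stopping time $\sigma_i\in\{0,\dots,n\}$ such that
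\[
n_i\text{ is }\mathcal G_{\sigma_i}\text{-measurable}\qquad\text{and}\qquad n_i\ge\nu_i+\ell(\nu_i),\quad\text{where }\nu_i=n_i(\sigma_i).
\]
Deterministic allocations give notice, with $\sigma_i=0$.

\begin{theo}\label{notice}
Suppose \textbf{(H1)} to \textbf{(H4)} hold. For every sequence of allocations that give notice,
\[
\mh_n-m=L_n+\frac{\sum_in_i^{1-\alpha}}{n}\,\beta+o_2\big(n^{-1/2}+N^{-\alpha}\big).
\]
The exponent in $\ell$ cannot be lowered when $\alpha\ge2/3$: if $\ell(k)$ is replaced by $k^{\alpha-\eta}$ with $\eta\in(0,\alpha)$, the allocations in part 2 of Theorem \ref{main} can be chosen to give notice.
\end{theo}

Let us say that PASG is \emph{efficient} over a class of allocations if $\sqrt n(\mh_n-m)$ converges in law to $\cN$ for every sequence of allocations in this class.

\begin{cor}\label{thr}
Suppose \textbf{(H1)} to \textbf{(H4)} hold.
\begin{enumerate}
\item If $\alpha\ge2/3$, PASG is efficient over adaptive allocations if and only if $p^{2-\alpha}\log n=o(n^{1-\alpha})$.
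\item Consider deterministic allocations, or allocations that give notice, or, when $\alpha<2/3$, all adaptive allocations. In each case PASG is efficient if $p=o(n^{1-1/(2\alpha)})$, and this condition is necessary when $\beta\ne0$.
\end{enumerate}
\end{cor}

\noindent\textbf{Remark:}
\begin{itemize}
\item When $\beta\neq0$, the critical numbers of machines are as follows.
\[
\begin{array}{l|cccc}
 &\alpha=3/5&\alpha=2/3&\alpha=3/4&\alpha=9/10\\ \hline
\text{fixed loads, or notice}&n^{1/6}&n^{1/4}&n^{1/3}&n^{4/9}\\
\text{adaptive loads}&n^{1/6}&n^{1/4}(\log n)^{-3/4}&n^{1/5}(\log n)^{-4/5}&n^{1/11}(\log n)^{-10/11}
\end{array}
\]
With fixed loads, the exponent increases to $1/2$ as $\alpha\to1$. With adaptive loads it tends to $0$, and the best choice is $\alpha=2/3$.
\item Notice is cheap and requires no knowledge of $\Gamma$. Since $\ell(k)\le C\ell(N)(1+k/N)$, we always have $\sum_i\lceil\ell(\nu_i)\rceil\le C'p\,\ell(N)$. One can therefore follow any rule until a fraction of order $N^{\alpha-1}\log^2N$ of the budget is left, and fix the final loads at that time.
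\end{itemize}

\section{The Gaussian example: a lower bound for all aggregation rules}\label{secgauss}

One may hope to correct the shift when the outputs are combined, for instance by examining their distribution or their dependence on the loads. This is already impossible in the simplest model. Let $H=\mathbb R$, $g(x,h)=(x-h)^2/2$, $m_1=0$, and let $X$ be Gaussian with mean $m\in[-1,1]$ and variance $1$. Then $V=1$, $W=1/2$, and the quantity in Theorem \ref{risk} is
\[
\varrho_n=\E\Big[\Big(\frac{|\cN|}{\sqrt n}+\frac{b_n}{\sqrt2}\Big)^2\Big]=\frac1n+\frac{2b_n}{\sqrt{\pi n}}+\frac{b_n^2}{2}.
\]

\begin{theo}\label{minimax}
Let $\alpha\in(1/2,1)$ and $p\le n^{1-\epsilon_0}$ for some $\epsilon_0>0$. Then
\[
\inf_{\widetilde m}\ \sup_{|m|\le1}\ \sup_{\text{adaptive allocations}}\E\big[(\widetilde m-m)^2\big]\sim\varrho_n,
\]
where the infimum is over all measurable functions of $(n_i,\mb_{i,n_i})_{1\le i\le p}$. The worst-case error of PASG is also equivalent to $\varrho_n$.
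\end{theo}

Here the allocation may depend on $m$ and is not known to the estimator. In the same model, local sample means would give the error $1/n$ for every $p$ and every adaptive allocation. The loss is therefore due to the local recursion, and the weights of \cite{GS} make the best possible use of its outputs.

\section{Proofs}\label{secproof}

We drop the index $i$ when only one machine is involved. The letters $C,c$ denote positive constants that do not depend on the time indices, on $n$ or on the allocation. We use two known inequalities. The first is Rosenthal's inequality \cite[Theorem 4.1]{Pin}: for $H$-valued martingale differences $(d_j)$ adapted to $(\mathcal F_j)$ and $q\ge2$,
\begin{equation}\label{ros}
\Big\|\sum_jd_j\Big\|_q\le C_q\Big\|\sum_j\E\big[\|d_j\|^2|\mathcal F_{j-1}\big]\Big\|_{q/2}^{1/2}+C_q\Big(\sum_j\|d_j\|_q^q\Big)^{1/q}.
\end{equation}
The second is due to Einmahl and Li \cite[Theorem 4]{EL}: if $Y=\sum_jd_j$ is a finite sum of independent centered variables and $\Lambda$ is the operator norm of its covariance, then for all $\eta,x>0$,
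\begin{equation}\label{el}
\PP\big(\|Y\|\ge2\E\|Y\|+x\big)\le\exp\Big(-\frac{x^2}{(2+\eta)\Lambda}\Big)+\frac{C_\eta}{x^4}\sum_j\E\|d_j\|^4 .
\end{equation}

\subsection{Some decompositions of the algorithm}

Let $t_k=\sum_{l<k}\gamma_l$ and, for $j\le k$, let $\Pi_{j,k}=\prod_{l=j}^{k-1}(I-\gamma_l\Gamma)$, so that $\|\Pi_{j,k}\|_{op}\le Ce^{-\lambda(t_k-t_j)}$. Since $l\gamma_l$ increases to infinity,
\begin{equation}\label{ratio}
\log\frac{\gamma_j}{\gamma_k}\le\alpha\sum_{l=j}^{k-1}\frac1l\le\frac{\alpha}{j\gamma_j}(t_k-t_j),
\end{equation}
and for each $c>0$ there is $C$ such that $\gamma_j/\gamma_k\le Ce^{c(t_k-t_j)}$. Comparing with integrals in the variable $t_j$, we get, for $a\ge0$ and $c>0$,
\begin{equation}\label{sums}
\sum_{j\le k}\gamma_j^ae^{-c(t_k-t_j)}\le C\gamma_k^{a-1},\qquad\sum_{j\ge k}e^{-c(t_j-t_k)}\le\frac C{\gamma_k}.
\end{equation}
Set $\Delta_k=m_k-m$, $\mathcal F_k=\sigma(X_1,\dots,X_k)$ and
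\[
\xi_{k+1}=\nabla G(m_k)-\nabla_hg(X_{k+1},m_k),\qquad\zeta_k=-\nabla_hg(X_k,m),\qquad\delta_k=\nabla G(m_k)-\Gamma\Delta_k.
\]
Then
\begin{equation}\label{rec}
\Delta_{k+1}=(I-\gamma_k\Gamma)\Delta_k+\gamma_k(\xi_{k+1}-\delta_k),
\end{equation}
and, by \textbf{(H2)} and \textbf{(H3)},
\begin{equation}\label{hold}
\E\big[\|\xi_{k+1}-\zeta_{k+1}\|^2|\mathcal F_k\big]\le C\big(\|\Delta_k\|^{2s}+\|\Delta_k\|^2\big).
\end{equation}

\step{The averaged iterate.} We use an infinite-horizon version of the weights of \cite{PJ}. Let
\[
R_k=\sum_{j>k}\Pi_{k,j},\qquad Q_k=\gamma_k(I+R_{k+1}).
\]
Telescoping gives $\sum_{j\ge k}\gamma_j\Pi_{k,j}=\Gamma^{-1}$, so that $\gamma_k(I+R_k)-\Gamma^{-1}=\sum_{j\ge k}(\gamma_k-\gamma_j)\Pi_{k,j}$. By \eqref{ratio}, $0\le\gamma_k-\gamma_j\le\alpha(t_j-t_k)/k$ for $j\ge k$. Hence, by \eqref{sums},
\begin{equation}\label{RQ}
\|\gamma_kR_k-\Gamma^{-1}\|_{op}+\|Q_k-\Gamma^{-1}\|_{op}\le Ck^{\alpha-1}.
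\end{equation}
As $R_k=(I+R_{k+1})(I-\gamma_k\Gamma)$, equality \eqref{rec} shows that $\sum_{j\le k}\Delta_j+R_k\Delta_k$ has increments $Q_k(\xi_{k+1}-\delta_k)$. Therefore
\begin{equation}\label{dec}
k(\mb_k-m)=(I+R_1)\Delta_1+M_k+D_k+Z_k,
\end{equation}
where
\[
M_k=\sum_{j<k}Q_j\xi_{j+1},\qquad D_k=-\sum_{j<k}Q_j\delta_j,\qquad Z_k=-R_k\Delta_k.
\]
The term that is sensitive to the allocation will be $Z_k$.

\step{The linearized iterate.} Let $U_k=\sum_{j<k}\gamma_j\Pi_{j+1,k}\zeta_{j+1}$ and $Y_k=-\Gamma^{-1}U_k/\sqrt{\gamma_k}$. We have
\[
\Delta_k-U_k=\Pi_{1,k}\Delta_1+\sum_{j<k}\gamma_j\Pi_{j+1,k}(\xi_{j+1}-\zeta_{j+1})-\sum_{j<k}\gamma_j\Pi_{j+1,k}\delta_j.
\]
Let $q\ge4$. By \eqref{ros}, \eqref{sums} and \eqref{hold}, the first sum is $O(\gamma_k^{(1+s)/2}+\gamma_k^{1-1/q})$ in $L^q$. The other two terms are $O(\gamma_k)$. Using \eqref{RQ}, we obtain for every $q$, with $a_0=\min(1-\alpha,\alpha s/2)$,
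\begin{equation}\label{lin}
\|\Delta_k-U_k\|_q\le C_q\gamma_k^{(1+s)/2},\qquad\|\sqrt{\gamma_k}Z_k-Y_k\|_q\le C_qk^{-a_0}.
\end{equation}
Let $S_k$ be the covariance of $U_k$. Since $\Gamma S+S\Gamma=\Sigma$,
\[
S_{k+1}-\gamma_{k+1}S=(I-\gamma_k\Gamma)(S_k-\gamma_kS)(I-\gamma_k\Gamma)+(\gamma_k-\gamma_{k+1})S+\gamma_k^3\Gamma S\Gamma.
\]
The last two terms are $O(\gamma_k^{1+1/\alpha})$ in trace norm, so \eqref{sums} gives $S_k-\gamma_kS=O(1/k)$. Thus, in trace norm,
\begin{equation}\label{cov}
S_k/\gamma_k\to S,\qquad\operatorname{Cov}(Y_k)\to W.
\end{equation}
Finally, $U_k-U_j=\sum_{l=j}^{k-1}\gamma_l(\zeta_{l+1}-\Gamma U_l)$. So \eqref{ros} gives, for $\eta\in(0,\alpha)$ and every $q$,
\begin{equation}\label{osc}
\|Y_k-Y_j\|_q\le C_qK^{-\eta/2}\qquad\text{if }j,k\in[K/2,K]\text{ and }|k-j|\le2K^{\alpha-\eta}.
\end{equation}
The maximum of $J$ variables has $L^q$ norm at most $J^{1/q}$ times the largest of their $L^q$ norms. As $q$ is arbitrary, the differences $\sqrt{\gamma_k}Z_k-Y_k$ in \eqref{lin} and $Y_k-Y_j$ in \eqref{osc} remain $o_2(1)$ after taking the maximum over the indices in $[K/2,K]$.

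\subsection{Proof of Theorem \ref{main}, part 1}

For $x\ge0$, let
\[
r_x=\sqrt{2(1-\alpha)\log(1+x)},\qquad\psi(x)=c_\gamma^{-1/2}x^{\alpha/2}r_x,
\]
so that $b_n=\psi(N)/N$. The function $\psi$ is concave, being a geometric mean of two nonnegative concave functions. The next lemma transfers bounds for one machine to arbitrary loads.

\begin{lem}\label{alloc}
Let $(A_{i,k})_k$, $1\le i\le p$, be copies of a nonnegative random sequence $(A_k)$. Let $\phi=\psi$, or $\phi(x)=x^a$ with $0\le a<1/2$. If $\|\max_{k\le K}A_k\|_2=o(\phi(K))$, then $\|\sum_iA_{i,n_i}\|_2=o(p\phi(N))$ for any random loads with sum $n$. The same holds with $O$ in place of $o$.
\end{lem}

\begin{proof}
Let $A_i^*=\sup_kA_{i,k}(1+k/N)^{-1/2}$. By the Cauchy--Schwarz inequality, $(\sum_iA_{i,n_i})^2\le2p\sum_i(A_i^*)^2$. Hence
\[
\Big\|\sum_iA_{i,n_i}\Big\|_2\le\sqrt2\,p\,\|A_1^*\|_2\le2p\sum_{j\ge0}2^{-j/2}\Big\|\max_{k\le2^jN}A_k\Big\|_2 .
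\]
It remains to note that $\phi(2^jN)\le C2^{ja'}\phi(N)$ for some $a'<1/2$.
\end{proof}

We now sum \eqref{dec} over the machines and treat each term.

\step{Bounding $\sum_iM_{i,n_i}-nL_n$.} This is the value at time $n$ of a $(\mathcal G_t)$-martingale. Its increment is $-\Gamma^{-1}\zeta_{i,1}$ when machine $i$ reads its first observation, and $Q_k\xi_{i,k+1}-\Gamma^{-1}\zeta_{i,k+1}$ when it reads observation $k+1$. By \eqref{hold} and \eqref{RQ}, the conditional second moment of the latter is at most
\[
C\big(k^{2\alpha-2}+\|\Delta_{i,k}\|^{2s}+\|\Delta_{i,k}\|^2\big)\le\epsilon+C_\epsilon\big(k^{-2}+\|\Delta_{i,k}\|^4\big)
\]
for any $\epsilon>0$. Since $\sum_k\E\|\Delta_k\|^4<\infty$, the martingale has second moment at most $\epsilon n+C'_\epsilon p$. As $p=o(n)$,
\begin{equation}\label{bM}
\sum_iM_{i,n_i}=nL_n+o_2(\sqrt n).
\end{equation}

\step{Bounding $D_k-k^{1-\alpha}\beta$.} By \textbf{(H1)} and \textbf{(H4)}, $\|\delta_j-T(\Delta_j,\Delta_j)\|\le f(\Delta_j)\|\Delta_j\|^2$, where $f$ is bounded and tends to $0$ at $0$. Let $\chi_j=T(U_j,U_j)-T[S_j]$. Then \textbf{(H2)}, \eqref{RQ}, \eqref{lin} and \eqref{cov} give
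\[
Q_j\delta_j=\gamma_j\Gamma^{-1}T[S]+\Gamma^{-1}\chi_j+o_2(\gamma_j).
\]
For $k\ge j$, the variable $U_k-\Pi_{j,k}U_j$ is centered and independent of $\mathcal F_j$. So $\E[\chi_k|\mathcal F_j]$ is the centered version of $T(\Pi_{j,k}U_j,\Pi_{j,k}U_j)$, and
\[
|\E\langle\chi_j,\chi_k\rangle|\le C\gamma_j^2e^{-2\lambda(t_k-t_j)}.
\]
By \eqref{sums}, $\|\sum_{j<k}\chi_j\|_2^2\le Ck^{1-\alpha}$. To bound the maximum, fix $J$ and cut $\{1,\dots,K\}$ into $J$ intervals of nearly equal lengths. Let $\tau_1,\dots,\tau_J$ be the sums of the $\gamma_j$ over these intervals, so that $\tau_l\le C(K/J)^{1-\alpha}$ and $\sum_l\tau_l\le CK^{1-\alpha}$. Using the previous bound at the endpoints and $\|\chi_j\|_2\le C\gamma_j$ inside the intervals,
\[
\Big\|\max_{k\le K}\Big\|\sum_{j<k}\chi_j\Big\|\Big\|_2\le CJK^{\frac{1-\alpha}2}+C\Big(\sum_l\tau_l^2\Big)^{1/2}\le CJK^{\frac{1-\alpha}2}+CJ^{-\frac{1-\alpha}2}K^{1-\alpha}.
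\]
As $J$ is arbitrary, $\max_{k\le K}\|D_k-k^{1-\alpha}\beta\|=o_2(K^{1-\alpha})$. Lemma \ref{alloc} then yields
\begin{equation}\label{bD}
\sum_iD_{i,n_i}=\sum_in_i^{1-\alpha}\beta+o_2(nN^{-\alpha}).
\end{equation}

\step{Bounding the distance from $Z_k$ to $\psi(k)\cE$.} We prove that
\begin{equation}\label{bZ}
\max_{k\le K}\dist\big(Z_k,\psi(k)\cE\big)=o_2(\psi(K)).
\end{equation}
Fix $\epsilon>0$ and let $B=(W+\epsilon^2I)^{-1/2}$. We have $\|B^{-1}-W^{1/2}\|_{op}\le\epsilon$. Projecting $By$ on the ball of radius $r$, we get for all $y\in H$ and $r>0$
\begin{equation}\label{distB}
\dist(y,r\cE)\le\epsilon r+\|B^{-1}\|_{op}\,(\|By\|-r)^+.
\end{equation}
By \eqref{cov}, the norm $\Lambda_k$ of the covariance of $BY_k$ tends to $\|BWB\|_{op}<1$. So we can choose $\eta\in(0,2\alpha-1)$ such that $(2+\eta)\Lambda_k\le2(1-\alpha)/(1-\alpha+\eta)$ for large $k$. Moreover $\E\|BY_k\|$ is bounded, and by \eqref{sums} the fourth moments of the independent summands of $BY_k$ add up to $O(\gamma_k)$. For large $K$, $k\in[K/2,K]$ and $x\ge0$, inequality \eqref{el} gives
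\[
\PP\big(\|BY_k\|\ge C+r_K+x\big)\le K^{-(1-\alpha+\eta)}e^{-x^2/2}+CK^{-\alpha}(1+x)^{-4}.
\]
Take a grid of $[K/2,K]$ with mesh $\lceil K^{\alpha-\eta}\rceil$. It has $O(K^{1-\alpha+\eta})$ points, and $1-\alpha+\eta<\alpha$. By a union bound, the maximum of $(\|BY_k\|-r_K)^+$ over the grid is bounded in $L^2$. By \eqref{osc} and \eqref{lin}, so is the maximum of $(\|B\sqrt{\gamma_k}Z_k\|-r_K)^+$ over all $k\in[K/2,K]$. Since $r_K-r_k\to0$ uniformly on this interval, \eqref{distB} gives
\[
\Big\|\max_{K/2\le k\le K}\dist(Z_k,\psi(k)\cE)\Big\|_2\le\gamma_K^{-1/2}(\epsilon r_K+C_\epsilon).
\]
The left-hand side is therefore $o(\psi(K))$. Summing over dyadic intervals proves \eqref{bZ}.

\step{Conclusion.} The first term of \eqref{dec} contributes $O(1/N)$ to $\mh_n-m$. By \eqref{bM} and \eqref{bD}, every sequence of adaptive allocations satisfies
\begin{equation}\label{master}
\mh_n-m=L_n+\frac1n\sum_iZ_{i,n_i}+\frac{\sum_in_i^{1-\alpha}}n\beta+o_2\big(n^{-1/2}+N^{-\alpha}\big).
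\end{equation}
The set $\cE$ is convex and contains $0$, and $\sum_i\psi(n_i)\le p\psi(N)=nb_n$ by concavity. Thus $\sum_i\psi(n_i)\cE\subset nb_n\cE$. By \eqref{bZ} and Lemma \ref{alloc}, the distance from $(nb_n)^{-1}\sum_iZ_{i,n_i}$ to $\cE$ is $o_2(1)$. Taking for $z_n$ its projection on $\cE$ proves \eqref{exp}. Finally, $\sum_in_i^{1-\alpha}/n\le N^{-\alpha}$, and $N^{-\alpha}=o(b_n)$ when $\alpha\ge2/3$, which gives \eqref{exp2}. \qed

\subsection{Proof of Theorem \ref{main}, part 2, and of Theorem \ref{risk}}

Given $K\in\mathcal K$ and $\eta\in(0,1-\alpha)$, we cut the window $[K-w,K]$ into blocks by setting
\begin{equation}\label{blocks}
\kappa=\lceil N^{\alpha+\eta}\rceil,\qquad J=\lfloor w/\kappa\rfloor=N^{1-\alpha-\eta+o(1)},\qquad k_l=K-(J-l)\kappa\quad(0\le l\le J).
\end{equation}
Note that $\|\Pi_{k_{l-1},k_l}\|_{op}\le Ce^{-cN^\eta}$ and that $k\sim N$ uniformly on the window. All the estimates below are uniform in $K\in\mathcal K$ and in $l$.

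\begin{lem}\label{hit}
Let $\alpha\ge2/3$, $\epsilon\in(0,1)$ and $\langle u,Wu\rangle=1$. With probability tending to $1$, there is $k\in[K-w,K-N^\alpha]$ such that $\langle u,Z_k\rangle\ge(1-\epsilon)\psi(N)$.
\end{lem}

\begin{proof}
Let $a=(1-\epsilon/2)^2(1-\alpha)$ and take $\eta<1-\alpha-a$ in \eqref{blocks}. Let $Y'_l$ be the part of the sum $Y_{k_l}$ that involves the $\zeta_j$ with $k_{l-1}<j\le k_l$. These variables are independent, and $\|Y_{k_l}-Y'_l\|_2\le Ce^{-cN^\eta}$. By \eqref{cov}, the variance of $\langle u,Y'_l\rangle$ tends to $1$. By \eqref{sums}, the absolute third moments of its summands add up to $O(N^{-\alpha/2})$. The Berry--Esseen theorem gives
\[
\PP\big(\langle u,Y_l'\rangle\ge(1-\epsilon/2)r_N\big)\ge N^{-a+o(1)}-CN^{-\alpha/2}=N^{-a+o(1)},
\]
because $a<1-\alpha\le\alpha/2$. Since $JN^{-a+o(1)}\to\infty$, one of these events occurs for some $l\le J-1$ with probability tending to $1$. We conclude by \eqref{lin}.
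\end{proof}

\step{Steering one machine.} Let $\tau$ be the first time given by Lemma \ref{hit}, and $\tau=K$ if there is none. By \eqref{bZ}, $Z_\tau/\psi(N)=z'+o_2(1)$, where $z'=W^{1/2}y$ and $\|y\|\le1$. Since $\|W^{1/2}u\|=1$,
\[
\|z'-Wu\|^2\le\|W\|_{op}\|y-W^{1/2}u\|^2\le2\|W\|_{op}\big(1-\langle u,z'\rangle\big).
\]
The variable $1-\langle u,z'\rangle$ is bounded, and it is at most $2\epsilon$ with probability tending to $1$. Hence
\begin{equation}\label{one}
\|Z_\tau/\psi(N)-Wu\|_2\le C\sqrt\epsilon+o(1).
\end{equation}

\step{Reaching a fixed point.} Let $z=\theta Wu$, with $\theta\in[0,1)$ and $\langle u,Wu\rangle=1$. Consider the relay allocation in which the machines $i\le\theta p$ stop at $\tau$ and the others stop at their deadline. The deadline $K_i$ depends only on the machines before $i$, so \eqref{one} applies conditionally on $K_i$. For the other machines, $\|Z_{i,K_i}\|_2=O(N^{\alpha/2})=o(\psi(N))$. Therefore
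\[
\Big\|\frac1n\sum_iZ_{i,n_i}-b_nz\Big\|_2\le\big(C\sqrt\epsilon+o(1)\big)b_n+\frac{C\psi(N)}n.
\]
The last term comes from rounding $\theta p$ and is $o(n^{-1/2})$. The points $\theta Wu$ are dense in $\cE$, since the range of $W^{1/2}$ is dense in $(\ker W)^\perp$. By a diagonal argument, for each $z\in\cE$ there are relay allocations such that
\begin{equation}\label{steer}
\frac1n\sum_iZ_{i,n_i}=b_nz+o_2\big(b_n+n^{-1/2}\big).
\end{equation}

\step{Reaching a random point.} Fix a finite $\epsilon$-net of $\cE$. All relay allocations have the same first phase, at the end of which $z_n$ is known. From then on, follow the allocation associated with the point of the net nearest to $z_n$. Then $\|n^{-1}\sum_iZ_{i,n_i}-b_nz_n\|$ is at most $\epsilon b_n$ plus the sum, over the net, of the norms of the errors in \eqref{steer}. A second diagonal argument and \eqref{master} complete the proof of Theorem \ref{main}. \qed

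\step{Proof of Theorem \ref{risk}.} Let $f_n(x)=\max_{z\in\cE}\|n^{-1/2}x+b_nz\|$. This function is $n^{-1/2}$-Lipschitz, and $\|f_n(\cN)\|_2^2\ge\tr(V)/n+b_n^2\|W\|_{op}$ because $\cE$ is symmetric. Let
\[
L_n'=\frac1n\sum_{i=1}^p\sum_{k\le K_0}\Gamma^{-1}\zeta_{i,k}.
\]
Both $\sqrt nL_n$ and $\sqrt nL_n'$ converge to $\cN$ in law together with their second moments, hence in quadratic Wasserstein distance. So $\|f_n(\sqrt nL_n)\|_2$ and $\|f_n(\sqrt nL'_n)\|_2$ are both equal to $\|f_n(\cN)\|_2+o(n^{-1/2})$. The upper bound on the error now follows from \eqref{exp2}. For relay allocations, $L_n-L_n'=o_2(n^{-1/2})$ since $pK_0\sim n$. The lower bound follows by applying part 2 of Theorem \ref{main} to a measurable maximizer $z_n$ of $\|L_n'+b_nz\|$ over $\cE$.

Now suppose that $\sqrt nb_n\to\rho$. The pairs $(\sqrt nL_n,z_n)$ in \eqref{exp2} are tight, so every limit law has the stated form. Conversely, let $(\cN,Z)$ be given, and couple $\cN$ optimally with $\sqrt nL_n'$. Use $\omega$ to draw $z_n$ from the resulting conditional law of $Z$ given $L'_n$. Then $(\sqrt nL_n',z_n)$ converges in law to $(\cN,Z)$, and we apply part 2 of Theorem \ref{main}. \qed

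\subsection{Proof of Proposition \ref{early}}

The variable $\sum_iM_{i,n_i}$ is the terminal value of a centered martingale. By \eqref{dec} and \eqref{bD}, and since $\alpha>2/3$,
\[
\E[\mh_n]-m=\frac1n\sum_i\E[Z_{i,n_i}]+o(N^{\alpha/2-1}).
\]
The last machine contributes $O(N^{\alpha/2}/n)$, which is negligible because $p\to\infty$. Consider another machine, and condition on its deadline $K$, which is independent of its data. Let $\gamma_N=c_\gamma N^{-\alpha}$ and
\[
x_k=\langle v,m_k-\mb_k\rangle/\sqrt{\gamma_N}.
\]
Since $m_k-\mb_k=(k-1)(\mb_k-\mb_{k-1})$, the machine stops at the first time $\tau$ of the window at which $x_k\ge0$, or at $K$ if there is none.

By \eqref{dec}, Doob's inequality and the maximal bounds on $D_k$ and $Z_k$, the maximum of $\|\mb_k-m\|$ over the window is $O(N^{-1/2})$ in $L^2$. By \eqref{bZ} and \eqref{RQ}, that of $\|\Delta_k\|$ is $O(\sqrt{\gamma_N\log N})$. Since $\gamma_N/\gamma_k=1+O(1/\log N)$, it follows from \eqref{RQ} that
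\[
\max_{K-w\le k\le K}\big|x_k+\sqrt{\gamma_N}\langle\Gamma v,Z_k\rangle\big|=o_2(1).
\]
Let $A$ be the event that $x_k<0$ on the whole window. Lemma \ref{hit}, with $u=-\Gamma v/\langle v,Sv\rangle^{1/2}$, shows that $\PP(A)\to0$. Moreover,
\[
x_\tau\ge(x_{K-w})^+-|x_K|\mathbf 1_A.
\]
The variable $x_K$ is bounded in $L^2$. By \eqref{lin}, \eqref{cov} and Lyapunov's theorem, $x_{K-w}$ is asymptotically centered Gaussian with variance $\langle v,Sv\rangle$. Hence $\E[x_\tau]\ge\sqrt{\langle v,Sv\rangle/(2\pi)}-o(1)$, uniformly in $K$. Summing over the machines gives the result. \qed

\subsection{Proof of Theorem \ref{notice} and Corollary \ref{thr}}

By \eqref{master}, the expansion in Theorem \ref{notice} amounts to $\sum_iZ_{i,n_i}=o_2(\sqrt n+pN^{1-\alpha})$. For a machine with load $k=n_i\ge1$, let $\nu=\max(\nu_i,1)$. Iterating \eqref{rec} from $\nu$ gives
\begin{equation}\label{three}
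Z_k=-R_k\Pi_{\nu,k}\Delta_\nu+\sum_{j=\nu}^{k-1}\gamma_jR_k\Pi_{j+1,k}\delta_j-\sum_{j=\nu}^{k-1}\gamma_jR_k\Pi_{j+1,k}\xi_{j+1}.
\end{equation}
By \eqref{ratio} and \eqref{RQ}, $\|R_k\Pi_{j,k}\|_{op}\le C\gamma_j^{-1}e^{-\lambda(t_k-t_j)/2}$.

\step{Bounding the first term.} If $\nu_i\ge1$, the notice ensures that $t_k-t_\nu\ge c\log^2(1+\nu)$. So $\|R_k\Pi_{\nu,k}\|_{op}\le C$, and this also holds if $\nu_i=0$. Since $\E\sup_j\|\Delta_j\|^4\le C\sum_j\gamma_j^2<\infty$, the sum of these terms over the machines is $O(p)$ in $L^2$.

\step{Bounding the second term.} Its norm is at most $A_k=C\sum_{j<k}e^{-\lambda(t_k-t_j)/2}\|\Delta_j\|^2$. By \eqref{sums}, $(A_k)$ is bounded in every $L^q$, so $\max_{k\le K}A_k=o_2(K^{1-\alpha})$. By Lemma \ref{alloc}, the sum over the machines is $o_2(pN^{1-\alpha})$.

\step{Bounding the third term.} Observation $j+1>\nu_i$ is read after time $\sigma_i$, when $n_i$ is already known. The coefficient of $\xi_{i,j+1}$ in \eqref{three} is therefore predictable for $(\mathcal G_t)$, and the sum over the machines is the terminal value of a martingale. By \textbf{(H2)}, \eqref{sums} and Lemma \ref{alloc}, its second moment is at most
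\[
C\,\E\sum_i\Big(n_i^\alpha+\sum_{j<n_i}\|\Delta_{i,j}\|^2\Big)\le Cp\big(N^\alpha+N^{1-\alpha}\big)=o(n).
\]
This proves the expansion.

\step{Shorter notice.} In the construction leading to \eqref{one}, give notice at the hitting time and stop $\lceil K^{\alpha-\eta}\rceil$ steps later, which is before $K$ for large $n$. If there is no hit by time $\lfloor K-N^\alpha\rfloor$, announce then that the machine stops at $K$. By \eqref{lin} and \eqref{osc}, the final value of $Z$ changes by $o_2(\psi(N))$, so \eqref{one} still holds. The other machines are given notice when their deadline becomes known, at which time they have at least $w$ observations left to read. The rest of the construction is unchanged. \qed

\step{Proof of Corollary \ref{thr}.} Let $\alpha\ge2/3$. By \eqref{exp2}, the condition $nb_n^2\to0$ is sufficient for efficiency over adaptive allocations. It is necessary by part 2 of Theorem \ref{main}, applied with a constant $z_n\ne0$. Now $nb_n^2$ is of order $p^{2-\alpha}n^{\alpha-1}\log N$, and if this tends to $0$ then $p\le\sqrt n$ eventually, so that $\log N$ is of order $\log n$. This proves part 1.

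In part 2, the condition reads $\sqrt nN^{-\alpha}\to0$. It is sufficient by Theorem \ref{notice}, and by \eqref{exp} when $\alpha<2/3$, since then $b_n=o(N^{-\alpha})$. For deterministic loads in $\{\lfloor N\rfloor,\lceil N\rceil\}$, Theorem \ref{notice} gives $\mh_n-m=L_n+N^{-\alpha}\beta+o_2(n^{-1/2}+N^{-\alpha})$. The condition is therefore necessary when $\beta\neq0$. \qed

\subsection{Proof of Theorem \ref{minimax}}

In this model $\xi_k=\zeta_k=X_k-m$ and $\delta_k=0$, and \eqref{dec} becomes
\begin{equation}\label{gdec}
k\mb_k=a_km+M_k-R_kU_k,\qquad a_k=k-\sum_{j\le k}\Pi_{1,j}=k+O(1).
\end{equation}
Up to a bounded deterministic term, $k(\mb_k-m)$ is a function of the $\zeta_j$ only. Since $D_k=0$, the proof of Theorem \ref{main} gives \eqref{exp2} for every $\alpha\in(1/2,1)$, uniformly in $|m|\le1$. So the worst-case error of PASG is at most $(1+o(1))\varrho_n$.

For the lower bound, draw $m$ uniformly on $[-1,1]$, fix $\epsilon\in(0,1)$ and let $b=(1-\epsilon)b_n/\sqrt2$. We build a relay allocation under which the outputs look as if the mean were $m+b$ or $m-b$. After the first phase, set
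\[
P_i=M_{i,K_0},\qquad\varsigma=\sign(P_1+\dots+P_p).
\]
The $P_i$ are independent centered Gaussian variables with a common variance $v_n\sim N$.

\step{Decomposing one run.} Consider a machine with deadline $K$, and take the blocks \eqref{blocks} with $\eta<(1-\alpha)(1-(1-\epsilon)^2)$. Let $F_0=M_{k_0}-M_{K_0}$ and $F_l=M_{k_l}-M_{k_{l-1}}$ for $l\ge1$. For $l\ge1$, the variance of $F_l$ is equivalent to $\kappa$, and
\[
-R_{k_l}U_{k_l}=\sum_{k_{l-1}<j\le k_l}d_j\zeta_j+e_l,\qquad d_j=-\gamma_{j-1}R_{k_l}\Pi_{j,k_l},\qquad e_l=-R_{k_l}\Pi_{k_{l-1},k_l}U_{k_{l-1}}.
\]
We have $\|e_l\|_2\le Ce^{-cN^\eta}$. Summing over the block, $\sum_jd_j^2\sim1/(2\gamma_N)$ by \eqref{cov}, and $\sum_j|d_j|=O(1/\gamma_N)$ by \eqref{sums}. Regressing on $F_l$, we can thus write
\[
\sum_{k_{l-1}<j\le k_l}d_j\zeta_j=c_lF_l+s_ly_l,\qquad c_l=O(N^{-\eta}),\qquad s_l\sim(2\gamma_N)^{-1/2},
\]
where $y_l$ is a standard Gaussian function of the block, independent of $F_l$. By \eqref{gdec},
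\begin{equation}\label{gblock}
k_l\mb_{k_l}=a_{k_l}m+P+F_0+\dots+F_{l-1}+(1+c_l)F_l+s_ly_l+e_l.
\end{equation}
The variables $F_0,\dots,F_J,y_1,\dots,y_J$ are independent of each other and of the first phase.

\step{The stopping rule.} We apply rejection sampling to the $y_l$. Let $\varphi$ be the standard Gaussian density, and set
\[
\mu_l=\frac{a_{k_l}b}{s_l}\sim(1-\epsilon)r_N,\qquad\pi_0=2\varphi\big(1+\max_l\mu_l\big)=N^{-(1-\epsilon)^2(1-\alpha)+o(1)}.
\]
A machine $i<p$ that reaches $k_l$, $l\ge1$, stops there with probability
\[
\frac{\pi_0}{2\varphi(y_l)}\mathbf 1_{\{|y_l-\varsigma\mu_l|\le1\}}\le1,
\]
the randomization being drawn from $\omega$. It stops at $K$ in any case. Whatever the value of $\varsigma$, each trial succeeds with probability $\pi_0$, and given success, $y_l-\varsigma\mu_l$ is uniform on $[-1,1]$. By the choice of $\eta$, all trials fail with probability $(1-\pi_0)^J\le e^{-N^c}$ for large $n$.

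\step{The law of the outputs.} On the event that the machine stops at $k_l$, condition on the past up to $k_{l-1}$, on $y_l$ and on the randomization. Then $e_l$ is fixed, while $(1+c_l)F_l$ is still Gaussian with variance at least $1$. Deleting $e_l$ from \eqref{gblock} therefore changes the conditional law of the output by at most $|e_l|$ in total variation. Since $p$ is at most a power of $N$, these errors and the failure probabilities have a total expectation $o(1)$, even when summed over all machines, deadlines and blocks.

The last machine stops at $k_J=K_p$ without selection. Once $e_J$ is deleted, its output contains an independent Gaussian term with variance at least $w/2$. Adding $a_{K_p}\varsigma b$ to this output costs $O(Nb/\sqrt w)=o(1)$ in total variation.

Recall that $s_l\mu_l=a_{k_l}b$, and couple the machines one after the other. Up to $o(1)$ in total variation, the joint law of $m$ and the outputs is given by
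\begin{equation}\label{ideal}
n_i\mb_{i,n_i}=a_{n_i}(m+\varsigma b)+P_i+E_i,\qquad1\le i\le p,
\end{equation}
where the conditional law of $(n_i,E_i)$, given $m$, the first phase and the previous pairs, depends only on $K_i$. As $K_i$ is a function of $n_1,\dots,n_{i-1}$, the family $(n_i,E_i)_i$ is independent of $(m,P_1,\dots,P_p)$.

\step{Conclusion.} In model \eqref{ideal}, let $\mathbf a=(a_{n_i})_i\in\mathbb R^p$ and $\sigma=\sqrt{v_n}/\|\mathbf a\|$, and write
\[
(P_i)_i=\sigma\cN\mathbf a+P^\perp,\qquad P^\perp\perp\mathbf a.
\]
Then $\cN$ is standard Gaussian, and $\cN$, $m$ and $\mathcal O=((n_i,E_i)_i,P^\perp)$ are independent. Since $a_{n_i}\sim N$ uniformly, $\sigma\sim n^{-1/2}$ and the angle between $\mathbf a$ and $(1,\dots,1)$ tends to $0$, both uniformly. Hence $\PP(\varsigma\ne\sign\cN)\to0$, and we may replace $\varsigma$ by $\sign\cN$. The outputs are then functions of $\mathcal O$ and of
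\[
x=m+\Theta,\qquad\text{where }\Theta=\sigma\cN+b\sign\cN.
\]
The error of any estimator can thus be written $\widetilde m-m=\Theta+f(\mathcal O,x)$. As $m$ is uniform and $\E|\Theta|\to0$, the law of $(\mathcal O,\Theta,x)$ changes by $o(1)$ in total variation if $x$ is replaced by a uniform variable independent of $(\mathcal O,\Theta)$. After this change, $\Theta$ is symmetric given $(\mathcal O,x)$. For all real $f,\theta$ and all $A>0$,
\[
\tfrac12\min\{(f+\theta)^2,2A\}+\tfrac12\min\{(f-\theta)^2,2A\}\ge\min\{\theta^2,A\}.
\]
Take $A=A_0\varrho_n$ with $A_0$ fixed. The truncated loss is $O(\varrho_n)$, so each change in total variation above costs $o(\varrho_n)$. In the original model we obtain, uniformly over estimators,
\[
\E\big[(\widetilde m-m)^2\big]\ge\E\big[\min\{\Theta^2,A_0\varrho_n\}\big]-o(\varrho_n).
\]
The variables $\Theta^2/\varrho_n$ are uniformly integrable, and $\E[\Theta^2]\ge((1-\epsilon)^2-o(1))\varrho_n$. Letting $n\to\infty$, then $A_0\to\infty$ and $\epsilon\to0$, completes the proof. \qed

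\end{document}
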